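# Minimax rates for the mutual information density ratio under bracketing entropy and p > 2 moments, by trimmed least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Least-Squares Mutual Information (LSMI) fits the ratio $w$ of a joint distribution to the product $Q$ of its marginals. The convergence theorem of Suzuki, Sugiyama, Kanamori and Sese requires a bounded ratio that lies in the model and a bracketing entropy exponent $\gamma<2$. It gives a squared error slightly larger than $n^{-2/(2+\gamma)}$.

**Results:** Suppose that $w$ lies in a model with $L_2(Q)$ bracketing exponent $\gamma>0$ and that $w\in L_p(Q)$, where $2<p\le\infty$. Put $\kappa=2/(p-2)$. In the worst case over such models, the minimax squared $L_2(Q)$ error has order $n^{-2/(2+\gamma+\kappa)}$, whether or not the marginals are known. For $\gamma<2$, this rate is attained by tuned LSMI on a clipped model, followed by deletion of heavy rows and columns. Without the deletion, the exact worst-case rate in probability is $n^{-2/(2+\gamma+2\kappa)}$. A computationally expensive variant attains the minimax rate for every $\gamma>0$ without knowing $\gamma$ or $p$.

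**Conclusion:** In this worst-case sense, unknown marginals cost only a constant factor. For finite $p$, the rate is strictly faster than is possible in general two-sample density ratio estimation.

## Background

Suzuki, Sugiyama, Kanamori and Sese [1] introduced LSMI to measure dependence by fitting the ratio $w(x,y)=p_{xy}(x,y)/(p_x(x)p_y(y))$. Their Theorem 1, stated there without proof, concerns a penalized least-squares estimator $\hat w$. It assumes that $w$ is bounded and belongs to the model, that the penalty controls the supremum norm, and that the bracketing exponent satisfies $\gamma<2$. Its conclusion is
$$\|\hat w-w\|_2^2=O_p(\lambda_n)\qquad\text{if }\lambda_n\to0\text{ and }\lambda_n^{-1}=o(n^{2/(2+\gamma)}).$$
Related bounds for bounded ratios appear in [2–4].

However, boundedness already fails for a bivariate normal distribution with correlation $0<|r|<1$. Its ratio has a finite $p$-th moment under the product of the marginals exactly when $p<1+1/|r|$. One can clip the model at a growing height $T$, but the rate then depends on how the error grows with $T$.

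The closest bound we know for paired samples is due to Wang et al. [5]. Under supremum-norm entropy, its estimation term is $T^4n^{-2/(2+\gamma)}$. Recent work on unbounded ratios [6,7] concerns two independent samples. For a known reference measure, Birgé's theory [8] shows that the natural cost is $T/n$ per unit of entropy.

In this paper, we obtain that cost when both marginals are unknown. For $\gamma<2$, the estimation term becomes $(T/n)^{2/(2+\gamma)}+T\log n/n$, up to a factor depending on $\|w\|_2$. Our first theorem contains Theorem 1 of [1]. Our second theorem allows arbitrary entropy growth. Both are finite-sample oracle inequalities that allow a square-integrable $w$ outside the model. Our third theorem gives matching lower bounds under moment conditions.

## Results

### Approach – trimming the fitted ratio

Regard a function of $(x,y)$ as a matrix with rows $x$ and columns $y$. Every row and column of $w$ has mean one. Thus every row and column of $\min(w,T)$ has mean square at most $T$, whereas a fitted function of height $T$ can have a row with mean square $T^2$. LSMI cannot see such a row unless it contains a sample point.

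We therefore estimate the row and column mean squares of the fit on held-out data, and set a row or column to zero when its estimate exceeds $12T$. We call this *trimming*.

### Convergence rates

Assume that $w$ belongs to a model with bracketing exponent $\gamma$, and that its penalty and its $L_p$ norm are bounded, with $2<p\le\infty$. Throughout, $\kappa=2/(p-2)$, so that $\kappa=0$ for $p=\infty$. Table 1 summarizes the resulting rates. Precise statements are in the Methods section.

**Table 1: Squared error in the worst case over models and distributions.**

| Method or problem | Range | Rate | Proved here |
|---|---|---|---|
| Clipped LSMI, best tuning | $\gamma<2$ | $n^{-2/(2+\gamma+2\kappa)}$ | Upper and lower bounds, in probability |
| Clipped and trimmed LSMI, tuned | $\gamma<2$ | $n^{-2/(2+\gamma+\kappa)}$ | Upper and lower bounds |
| Trimmed LSMI on nets, adaptive | $\gamma>0$ | $n^{-2/(2+\gamma+\kappa)}$ | Upper and lower bounds |
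| Any method, known marginals | $\gamma>0$ | $n^{-2/(2+\gamma+\kappa)}$ | Lower bound |
| Any method, general two-sample problem | $\gamma>0$ | $n^{-2/(2+\gamma+2\kappa)}$ | Lower bound |

## Discussion

Take $\gamma=1$ and $p=4$. The theorem of [1] does not apply. Balancing the estimation term of [5] against the clipping error $T^{2-p}$ gives $n^{-2/9}$. The exact worst-case rate of clipped LSMI is $n^{-2/5}$, and trimming improves it to the minimax rate $n^{-1/2}$. By the last row of Table 1, no general two-sample theorem under these assumptions can give this rate.

Our optimality statements concern the worst model with a given entropy bound, and a particular model may permit faster rates. The constants depend on $\|w\|_2$ and are not optimized. Trimming costs $O(n)$ evaluations of the fit per query point. The estimator on nets, in contrast, uses exponentially many candidates. We use nets because minimum contrast estimators can be suboptimal when $\gamma>2$ [9].

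## Conclusion

We determined the worst-case minimax rate for the mutual information density ratio under polynomial bracketing entropy and $p>2$ moments. For $\gamma<2$ and finite $p$, LSMI can miss this rate by a power of $n$, and one trimming step removes the loss.

## Methods

### Density ratio estimation with trimming

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with law $P$, where $n\ge4$. Let $\mu,\nu$ be the marginals and $Q=\mu\otimes\nu$. We assume throughout that $w=dP/dQ$ exists and lies in $L_2(Q)$. The norm of this space is $\|\cdot\|$, and $\|w\|\ge1$. Write
$$Qf=\int f\,dQ,\qquad P_nf=\frac1n\sum_if(X_i,Y_i),\qquad U_nf=\frac1{n(n-1)}\sum_{i\ne j}f(X_i,Y_j).$$
The *row* and *column integrals* of $f$ are $\int f(x,y)\nu(dy)$ and $\int f(x,y)\mu(dx)$. After changing $w$ on a null set, all its row and column integrals are at most one. Put
$$[g]_T=\min\{\max(g,0),T\},\qquad v=v_T=[w]_T,\qquad b_T=\|w-v_T\|.$$
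A level $T$ is *admissible* if $1\le T\le n/(\log n)^2$.

Let $H(\mathcal F,\epsilon)$ be the logarithm of the least number of brackets $[f^-,f^+]$ with $\|f^+-f^-\|\le\epsilon$ that cover $\mathcal F$. We make the usual measurability assumptions: suprema can be computed on countable subclasses, and choices are measurable. These cause no restriction for countable models.

The LSMI criterion is
$$\hat J(g)=\frac1{2n^2}\sum_{i,j}g(X_i,Y_j)^2-P_ng.$$
Given an independent sample $(X_i',Y_i')_{i\le n}$ from $P$, and with $h=[g]_T$, define
$$\operatorname{Trim}_Tg(x,y)=h(x,y)\,\mathbf 1\Big\{\frac1n\sum_jh(x,Y_j')^2\le12T,\ \ \frac1n\sum_ih(X_i',y)^2\le12T\Big\}.$$
Our estimators use at most four samples of size $n$. Obtaining them by splitting one sample changes only the constants in the rates.

### Convergence bounds

#### Penalized LSMI

Let $\mathcal G$ be a model with a penalty $R:\mathcal G\to[0,\infty)$, and let $\mathcal G_M=\{g:R(g)\le M\}$. Let $\hat w$ minimize $\hat J(g)+\lambda R(g)^2$ over $\mathcal G$, exactly or to within $\lambda$. We assume
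$$H(\mathcal G_M,\epsilon)\le A(M/\epsilon)^\gamma\qquad(M\ge1,\ \epsilon>0),\tag{A1}$$
$$|g|\le T\max\{1,R(g)\},\quad\text{and}\quad g\le T\text{ on }\{w>T\}\qquad(g\in\mathcal G).\tag{A2}$$
Condition (A2) can always be enforced. The *clipped model*, in which $[g]_T$ replaces $g$ and keeps its penalty, satisfies (A2) and inherits (A1). Put
$$\rho(T)=(T/n)^{2/(2+\gamma)}+T\log n/n.$$

**Theorem 1** *Let $0<\gamma<2$, let $T$ be admissible, and assume (A1) and (A2). Set*
$$\mathcal E=\inf_{g\in\mathcal G}\big\{\|g-w\|^2+\lambda(1+R(g)^2)\big\}.$$
*There is a constant $C=C(A,\gamma)$ such that:*

*(a) if $\lambda\ge\rho(T)$, then $\mathbb E\|\operatorname{Trim}_T\hat w-w\|^2\le C\|w\|^4\mathcal E$;*

*(b) if $\lambda\ge\rho(T^2)$, then $\mathbb E\min\{1,\|\hat w-w\|^2\}\le C\|w\|^2\mathcal E$.*

In the setting of [1], where $|g|\le R(g)$, $w\in\mathcal G$ and $w<M_0$, condition (A2) holds with $T=M_0$ and no clipping. Part (b) and Markov's inequality then give Theorem 1 of [1].

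#### Arbitrary models

For bounded $q\ge0$ and a level $T$, define
$$\Psi_n(q)=\max\frac1{n(n-1)}\sum_{i\ne j}\alpha_{ij}.$$
The maximum is over arrays with $0\le\alpha_{ij}\le q(X_i,Y_j)$ whose row and column sums are at most $(n-1)T$. This is a maximum flow of the kind used in [10]. It is monotone in $q$, and $\Psi_n(q)\le U_nq$.

Now let $\mathcal G_1,\mathcal G_2,\dots$ be arbitrary models, skipping any that are empty. Let $\mathcal T$ be the set of admissible powers of two. We construct $\check w$ in four steps, each using a new sample.

1. For each $M\le n$ and $T\in\mathcal T$, choose $g_k\in[\mathcal G_M]_T$, $1\le k\le e^n$, as follows. Start with any $g_1$. With $d(g,g')=\Psi_n((g-g')^2)$, let $r_k=\sup_{g\in[\mathcal G_M]_T}\min_{i\le k}d(g,g_i)$. Choose $g_{k+1}$ with $\min_{i\le k}d(g_{k+1},g_i)\ge r_k/2$.
2. Put $h_{M,T,k}=\operatorname{Trim}_Tg_k$.
3. Minimize $\hat J(h_{M,T,k})+KT\log(kn)/n$ over $(M,T,k)$. Call the selected function $\hat h$ and its level $\hat T$.
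4. Output $\check w=\operatorname{Trim}_{\hat T}\hat h$.

**Theorem 2** *There are universal constants $K,C$ such that, for every $P$ with $w\in L_2(Q)$,*
$$\mathbb E\|\check w-w\|^2\le C\|w\|^4\inf\Big\{\|g-w\|^2+b_T^2+\epsilon^2+\frac Tn\big(H(\mathcal G_M,\epsilon)+\log n\big)\Big\},$$
*where the infimum is over $M\le n$, $g\in\mathcal G_M$, $T\in\mathcal T$ and $\epsilon>0$.*

The construction uses neither $Q$ nor the brackets nor their number.

#### Rates and their optimality

Return to $\mathcal G_M=\{g:R(g)\le M\}$. For $2<p\le\infty$, consider the condition
$$w\in\mathcal G,\qquad R(w)\le B,\qquad\|w\|_{L_p(Q)}\le B.\tag{A3}$$

**Corollary 1** *Assume (A1) and (A3). The following hold for $n\ge n_0$, where $n_0$ and $C$ depend only on $A,B,\gamma,p$.*

*(a) For every $\gamma>0$, $\mathbb E\|\check w-w\|^2\le Cn^{-2/(2+\gamma+\kappa)}$.*

*(b) For $\gamma<2$, the same bound holds for $\operatorname{Trim}_T\hat w$ on the clipped model, with $T=Bn^{\kappa/(2+\gamma+\kappa)}$ and $\lambda=\rho(T)$.*

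*(c) For $\gamma<2$, the clipped model with $T=Bn^{\kappa/(2+\gamma+2\kappa)}$ and $\lambda=\rho(T^2)$ gives $\mathbb E\min\{1,\|\hat w-w\|^2\}\le Cn^{-2/(2+\gamma+2\kappa)}$.*

*Proof.* Let $\epsilon^2$ be the claimed power of $n$. If $T\ge B\epsilon^{-\kappa}$, then $b_T^2\le B^pT^{2-p}\le B^2\epsilon^2$ for finite $p$, and $b_T=0$ for $p=\infty$. At $T=B\epsilon^{-\kappa}$ we have $T/n=B\epsilon^{2+\gamma}$ in (a) and (b), and $T^2/n=B^2\epsilon^{2+\gamma}$ in (c). For (b) and (c), apply Theorem 1 with $g=[w]_T$. For (a), apply Theorem 2 with $g=w$, $M=\lceil B\rceil$ and $T$ rounded up to a power of two. ∎

**Theorem 3** *Let $\gamma>0$, $2<p\le\infty$ and $B=10$. There are $A=A(\gamma)$ and a universal $c>0$ for which the following hold for all $n\ge4$. In (a) and (b), both marginals are uniform on $[0,1]$, and the model satisfies (A1) and does not depend on $n$.*

*(a) There is a model for which every estimator has risk at least $cn^{-2/(2+\gamma+\kappa)}$ at some distribution satisfying (A3).*

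*(b) There is a model, and for each $n$ a distribution satisfying (A3), such that with probability at least $15/16$, LSMI on the clipped model has $\|\hat w-w\|^2\ge cn^{-2/(2+\gamma+2\kappa)}$ simultaneously for all $T\in[1,\infty]$ and $\lambda>0$.*

*(c) Suppose instead that one observes independent samples of size $n$ from two laws $P$ and $Q$ and estimates $dP/dQ$. There is a model, depending on $n$, for which every estimator has squared $L_2(Q)$ risk at least $cn^{-2/(2+\gamma+2\kappa)}$ at some pair satisfying (A1) and (A3).*

### Flows and the effect of trimming

Below, $c$ and $C$ may change from line to line. They depend only on $A$ and $\gamma$ where these appear, and are otherwise universal.

Fix $1\le T\le n$. A *flow* is a non-negative function whose row and column integrals are at most $T$. For bounded $q\ge0$, let
$$\Psi(q)=\sup\{Qq':q'\text{ is a flow},\ q'\le q\}.$$
We will show that least squares controls $\Psi((g-v)^2)$ and that trimming converts this into an $L_2$ bound.

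**Lemma 1** *(a) $\Psi$ is monotone and subadditive, $\Psi(q)\le\min(Qq,T)$, and $\Psi(tq)\le t\Psi(q)$ for $t\ge1$.*

*(b) If $|f|\le T$, then $Q(f^2v)\le T\Psi(f^2)$.*

*(c) If $q\le T^2$ and $\eta>0$, there are sets $S_1,S_2$ with*
$$\int_{S_1^c\times S_2^c}q\,dQ+T\mu(S_1)+T\nu(S_2)\le5\Psi(q)+\eta.$$

*Proof.* For subadditivity, split a flow $q'\le q_1+q_2$ into $\min(q',q_1)$ and $(q'-q_1)_+$. The rest of (a) is immediate. For (b), $f^2v/T$ is a flow below $f^2$.

For (c), take a flow $q'\le q$ with $Qq'\ge\Psi(q)-\eta/(2T)$. Let $S_1$ and $S_2$ be the rows and columns where its integral exceeds $T/2$. Then $T\mu(S_1)$ and $T\nu(S_2)$ are each at most $2Qq'$. The function
$$q'+\frac{q-q'}{2T}\mathbf 1_{S_1^c\times S_2^c}$$
is still a flow below $q$, because the added term is at most $T/2$. Hence $\int_{S_1^c\times S_2^c}(q-q')\,dQ\le\eta$. Adding these bounds proves (c). ∎

**Lemma 2** *For fixed $g$ with values in $[0,T]$,*
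$$\mathbb E\|\operatorname{Trim}_Tg-v\|^2\le C\|w\|^2\big\{\Psi((g-v)^2)+T/n\big\}.$$

*Proof.* Put $f=g-v$. Apply Lemma 1(c) to $f^2$, and call its left side $\phi$. Let $r(x)=\int g^2d\nu$, and let $\hat r(x)$ be its estimate in the definition of trimming. Since $\operatorname{Var}\hat r\le T^2r/n\le Tr$, Chebyshev's inequality gives
$$r\Pr(\hat r\le12T)\le24T,\qquad\Pr(\hat r>12T)\le\frac T{6n}\ \text{ if }r\le6T.\tag{1}$$
For the first bound, only $r>24T$ needs checking, and there the probability is at most $4T/r$. The same bounds hold for columns.

On the retained set, the squared error is $f^2\le g^2+v^2$, and $\int v^2d\nu\le T$. By (1), its expected integral over that set is at most
$$\int_{S_1^c\times S_2^c}f^2dQ+25T\mu(S_1)+25T\nu(S_2)\le25\phi.$$

On the deleted set, the squared error is $v^2$. If $\phi>1$, its integral is at most $\|w\|^2\phi$. Suppose that $\phi\le1$, and put $s(x)=\int_{S_2^c}f^2d\nu$. Then
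$$r\le2T+2T^2\nu(S_2)+2s\le4T+2s.$$
So $r>6T$ implies $s>T$, and such rows contribute at most
$$T\mu(s>T)\le T\mu(S_1)+\int_{S_1^c}s\,d\mu\le\phi.$$
By (1), the other rows contribute at most $\|w\|^2T/(6n)$ in expectation. Treat the columns in the same way and let $\eta\to0$. ∎

We use the following consequence of the self-bounding inequalities of McDiarmid and Reed [11]. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$-th variable. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le2Z$, then for $s>0$,
$$\Pr(|Z-\mathbb EZ|\ge s)\le2\exp\Big(-\frac{s^2}{4(\mathbb EZ+s)}\Big).\tag{2}$$

**Lemma 3** *Let $|f|\le T$ for all $f\in\mathcal F$. Fix a minimal finite cover by $\epsilon$-brackets, and put $\theta=\epsilon^2+T(H(\mathcal F,\epsilon)+\log n)/n$. With probability at least $1-4n^{-10}$,*
$$\Psi(f^2)\le64\Psi_n(f^2)+C\theta\qquad\text{for all }f\in\mathcal F,$$
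*and $\Psi_n((f-f')^2)\le C\theta$ whenever $f,f'\in\mathcal F$ share a bracket.*

*Proof.* Fix a bounded $q\ge0$. Clearly $\mathbb E\Psi_n(q)\le Qq$. We claim that $\mathbb E\Psi_n(q)\ge\Psi(q)/16$ if $q\le T^2$.

Take a flow $q'\le q$ and consider the array $(q'(X_i,Y_j))_{i\ne j}$. Given observations $i$ and $j$, the sums of row $i$ and of column $j$ each have mean at most $T^2+(n-2)T\le2(n-1)T$. With conditional probability at least $1/2$, both are at most $8(n-1)T$. Keep the entries for which this happens and divide them by 8. The resulting array is feasible and has expected value at least $Qq'/16$, which proves the claim.

Next let $Z=n\Psi_n(q)/(2T)$, and define $Z_i$ by forcing row $i$ and column $i$ to vanish. Then $Z-Z_i$ is non-negative and is at most the total of this row and column in an optimal array, divided by $2(n-1)T$. So the hypotheses of (2) hold. Taking $s=\mathbb EZ/2+12t$ gives, with probability at least $1-2e^{-t}$,
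$$\frac{\Psi(q)}{32}-\frac{24Tt}n\le\Psi_n(q)\le\frac32Qq+\frac{24Tt}n.\tag{3}$$
Only the left inequality requires $q\le T^2$.

Clip each bracket to $[-T,T]$, and let $q$ be the pointwise squared distance from zero to $[f^-,f^+]$. Every $f$ in the bracket satisfies
$$q\le f^2\le2q+2(f^+-f^-)^2.$$
Apply (3) to $q$ and to $(f^+-f^-)^2$ for every bracket, with $t=H(\mathcal F,\epsilon)+10\log n$. Both assertions follow from Lemma 1(a) and the monotonicity of $\Psi_n$. ∎

### The linear part of the criterion

From now on $T$ is admissible. With $v/w=1$ where $w=0$, define
$$L_nf=P_n(fv/w)-U_n(fv),\qquad W_T=\Big(\frac12-\frac1n\Big)U_nv^2-P_nv.$$

**Lemma 4** *Let $|g|\le TM$ with $M\ge1$, and let $g\le T$ on $\{w>T\}$. Then, with $f=g-v$,*
$$\hat J(g)\ge W_T+\tfrac14U_nf^2-L_nf,\tag{4}$$
$$\mathbb E\hat J(g)\le\|g-w\|^2-\tfrac12\|w\|^2+\|w\|^2M^2T/n,\qquad\mathbb EW_T\ge\tfrac12b_T^2-\tfrac12\|w\|^2-\|w\|^2/n.\tag{5}$$

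*Proof.* Drop the diagonal quadratic terms and use $g^2\le2f^2+2v^2$. This gives
$$\hat J(g)\ge\tfrac12U_ng^2-\tfrac1n(U_nf^2+U_nv^2)-P_ng=W_T+(\tfrac12-\tfrac1n)U_nf^2+U_n(fv)-P_nf.$$
Since $f\le0$ wherever $v<w$, we have $f\le fv/w$. This proves (4).

For (5), note that
$$\mathbb E\hat J(g)\le\tfrac12(\|g-w\|^2-\|w\|^2)+Q(g^2w)/(2n),$$
$$Q(g^2w)\le TM\|w\|(\|g-w\|+\|w\|)\le T\big(\|g-w\|^2+2M^2\|w\|^2\big).$$
Finally, $\mathbb EW_T=\frac12(b_T^2-\|w\|^2)-\|v\|^2/n$. ∎

Although $fv$ can be as large as $T^2$, the next lemma represents $U_n(fv)$ through i.i.d. terms of scale $T$. Let $\mathbb E^*$ denote conditional expectation given the unordered sample of $n$ pairs. Explicitly, it averages over all reorderings of the sample and over auxiliary randomness.

**Lemma 5** *Let $m=\lfloor n/2\rfloor$. There are i.i.d. random finite positive measures $F_1,\dots,F_m$ such that, for $|f|\le2T$ and integers $k\ge2$,*
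$$\mathbb EF_j(f)=Q(fv),\qquad\mathbb E|F_j(f)|^k\le16\,k!\,(8T)^{k-2}Q(f^2v).\tag{6}$$
*Moreover, there is a variable $\zeta\ge0$ with $\mathbb E\zeta\le Cn^{-11}$ such that*
$$\Big|U_n(fv)-\mathbb E^*\frac1m\sum_jF_j(f)\Big|\le\zeta\qquad\text{for all }|f|\le T.$$

*Proof.* Put $Y_j^\circ=Y_{m+j}$ for $j\le m$, and $\bar v(x)=m^{-1}\sum_jv(x,Y_j^\circ)$. The summands lie in $[0,T]$ and have mean at most one. Chernoff's bound therefore gives $\Pr(\bar v(X_i)>2)\le e^{-m/(3T)}$ for $i\le m$.

Given the data, draw $\xi_1',\dots,\xi_m'$ independently. Let $\xi_i'=(X_i,j)$ with probability
$$\frac{v(X_i,Y_j^\circ)}{2m}\mathbf 1\{\bar v(X_i)\le2\}\qquad(j\le m),$$
and let it equal a null symbol $\dagger$ otherwise. Given only $Y^\circ$, these variables are i.i.d. Away from $\dagger$, their law is dominated by the probability measure $\Lambda$ defined by
$$\Lambda(dx,j)=v(x,Y_j^\circ)\mu(dx)/(2m),$$
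with the remaining mass at $\dagger$. By redrawing some null symbols from the difference of the two measures, we obtain $\xi_1,\dots,\xi_m$ that are i.i.d. with law $\Lambda$ given $Y^\circ$, and
$$\Pr(\xi_i\ne\xi_i')=\tfrac12\mathbb E\big[\bar v(X_i)\mathbf 1\{\bar v(X_i)>2\}\big]\le Te^{-m/(3T)}.$$

Extend $(\xi_i)$ by fresh draws from $\Lambda$, and let $N$ be an independent Poisson variable with mean $m/2$. Let $\Xi_j$ have a unit atom at $(x,Y_j^\circ)$ for each $i\le N$ with $\xi_i=(x,j)$. Given $Y^\circ$, the $\Xi_j$ are independent Poisson processes with intensities $\frac14v(x,Y_j^\circ)\mu(dx)$. The $j$-th intensity depends only on $Y_j^\circ$, so the measures $F_j=4\Xi_j$ are i.i.d. and have the stated mean.

Let $N_j$ be the total mass of $\Xi_j$. It is conditionally Poisson with mean at most $1/4$, so
$$\mathbb E[(1+N_j)^{k-1}\mid Y^\circ]\le(k-1)!\,\mathbb E[e^{1+N_j}\mid Y^\circ]\le5(k-1)!.$$
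By Hölder's inequality, $|\Xi_j(f)|^k\le N_j^{k-1}\Xi_j(|f|^k)$. The Poisson size-bias (Mecke) identity then gives
$$\mathbb E|\Xi_j(f)|^k\le\tfrac54(k-1)!\,Q(|f|^kv),$$
which implies (6).

Finally, let $|f|\le T$, and write $f(x,j)=f(x,Y_j^\circ)$ and $f(\dagger)=0$. Since $\sum_{i\ge1}\Pr(N\ge i)=m/2$,
$$\mathbb E^*\frac1m\sum_jF_j(f)-U_n(fv)=\frac4m\sum_{i\ge1}\Pr(N\ge i)\Big\{\mathbb E^*f(\xi_i)-\frac12U_n(fv)\Big\}.$$
For $i\le m$ we have $\mathbb E^*(fv)(X_i,Y_j^\circ)=U_n(fv)$. Hence the expression in braces has absolute value at most
$$\mathbb E^*\big[T\mathbf 1\{\xi_i\ne\xi_i'\}+T^2\mathbf 1\{\bar v(X_i)>2\}\big].$$
For $i>m$ its absolute value is at most $2T^2$, and $\sum_{i>m}\Pr(N\ge i)\le Ce^{-cm}$. These bounds do not depend on $f$, and they define $\zeta$ with $\mathbb E\zeta\le CT^2e^{-cn/T}$. This is at most $Cn^{-11}$ because $n/T\ge(\log n)^2$. ∎

We also use Massart's bracketing inequality [12, Theorem 6.8], in the following form. Suppose that every $h$ in a class satisfies $\mathbb E|h|^k\le\frac{k!}2\sigma^2\beta^{k-2}$ for all integers $k\ge2$. Suppose that for each $u>0$ the class is covered by $e^{D(u)}$ brackets whose widths satisfy the same bounds with $u$ in place of $\sigma$. Then, with probability at least $1-2e^{-t}$, every average over $\ell$ i.i.d. observations differs from its mean by at most
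$$C\Big\{\frac1{\sqrt\ell}\int_0^\sigma\sqrt{D(u)}\,du+\frac{(\beta+\sigma)D(\sigma)}\ell+\sigma\sqrt{\frac t\ell}+\frac{\beta t}\ell\Big\}.\tag{7}$$

**Lemma 6** *Let $|f|\le T$ on $\mathcal F$. Suppose that $H(\mathcal F,\epsilon)\le A\epsilon^{-\gamma}+a$ for all $\epsilon>0$, where $A\ge0$, $0<\gamma<2$ and $0\le a\le n$. Put*
$$\rho_*=(AT/n)^{2/(2+\gamma)}+T(a+\log n)/n.$$
*With probability at least $1-Cn^{-10}$, every $f\in\mathcal F$ satisfies*
$$\Psi(f^2)\le64U_nf^2+C\rho_*,\qquad|L_nf|\le\tfrac18U_nf^2+C\rho_*.\tag{8}$$
*For $A=0$, the constants are universal.*

*Proof.* We have $\rho_*\le CT$, and $T(A\delta^{-\gamma}+a)/n\le\rho_*$ whenever $\delta^2\ge\rho_*$. Lemma 3 with $\epsilon^2=\rho_*$ thus gives the first inequality.

The measures $f\mapsto(fv/w)(X_j,Y_j)$, $j\le n$, also satisfy (6). Let $Gf=\ell^{-1}\sum_{j\le\ell}F_j(f)-Q(fv)$ denote either the process built from these measures, with $\ell=n$, or the one from Lemma 5, with $\ell=m$.

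Consider the subclass where $\Psi(f^2)\le\delta^2$, for $\delta^2\ge\rho_*$. By (6) and Lemma 1(b), we may take $\sigma^2=32T\delta^2$ and $\beta=8T$ in (7). Since $F_j$ is positive and $v\le T$, an $\epsilon$-bracket clipped to $[-T,T]$ gives a bracket for $F_j(f)$ with $u^2=32T\epsilon^2$. The first two terms of (7) are therefore at most
$$C\delta\sqrt{T(A\delta^{-\gamma}+a)/n}+C(1+\delta/\sqrt T)\rho_*\le C\delta\sqrt{\rho_*}.$$
So with probability at least $1-2e^{-t}$, on this subclass,
$$|Gf|\le C\big(\delta\sqrt{\rho_*}+\delta\sqrt{Tt/n}+Tt/n\big).$$

Use $\delta^2=2^j\rho_*$ for $0\le j\le\lceil\log_2n\rceil$. As $\Psi\le T\le n\rho_*$, every $f$ lies in such a subclass with $\delta^2\le\rho_*+2\Psi(f^2)$. By Young's inequality, the variable $V=\sup_f(|Gf|-\Psi(f^2)/1024)_+$ satisfies
$$\Pr\{V>C(\rho_*+Tt/n)\}\le2ne^{-t}.$$
Integrating from $t=13\log n$ gives $\mathbb E(V-C'\rho_*)_+\le Cn^{-11}$ for a larger constant $C'$.

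By Markov's inequality, $V$, $\mathbb E^*V$ and $\zeta$ are all at most $C\rho_*$ outside an event of probability $Cn^{-10}$. Use $V$ for the first process. For the second, use Lemma 5 and $|\mathbb E^*Gf|\le\Psi(f^2)/1024+\mathbb E^*V$. Together these give $|L_nf|\le\Psi(f^2)/512+C\rho_*$. The first inequality of (8) now implies the second. ∎

### Proof of Theorem 1

Let $M(g)$ be the least power of two that is at least $\max\{1,R(g)\}$, so that $M(g)^2\le1+4R(g)^2$. Put
$$f_g=\frac{g-v}{2M(g)},\qquad\mathcal F=\{f_g:M(g)\le32n^2\}.$$
By (A2), $|f_g|\le T$. At most $n^2$ values of $M(g)$ occur in $\mathcal F$, so (A1) gives $H(\mathcal F,\epsilon)\le A\epsilon^{-\gamma}+2\log n$. Let $\Omega$ be the event of Lemma 6. In both parts of the theorem, $\rho_*\le C\lambda$ and $\lambda\ge T/n$.

We claim that for every $g$, with $M=M(g)$,
$$|L_n(g-v)|\le\tfrac18U_n(g-v)^2+\tfrac18\lambda M^2+C\lambda+32n^4\mathbf 1_{\Omega^c}.\tag{9}$$
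On $\Omega$ and for $M\le32n^2$, multiply the second inequality of (8) by $2M$ and apply Young's inequality. In the other cases, use the deterministic bound $|L_n(g-v)|\le4T^2M$. It is at most $\lambda M^2/8$ if $M>32n^2$, and it is always at most $\lambda M^2/8+32n^4$. This proves (9).

Put $\Gamma=U_n(\hat w-v)^2+\lambda M(\hat w)^2$. By (4) and (9),
$$\hat J(\hat w)+\lambda R(\hat w)^2\ge W_T+\Gamma/8-C\lambda-32n^4\mathbf 1_{\Omega^c}.$$
For any fixed $g\in\mathcal G$, the left side is at most $\hat J(g)+\lambda R(g)^2+\lambda$. Taking expectations, using (5) and minimizing over $g$, we obtain
$$\mathbb E\Gamma\le C\|w\|^2\mathcal E.\tag{10}$$
Also, (A2) gives $b_T\le\|g-w\|$ for every $g\in\mathcal G$, so $b_T^2\le\mathcal E$.

For (a), we have
$$\Psi(([\hat w]_T-v)^2)\le C\Gamma+T\mathbf 1_{\Omega^c}.$$
On $\Omega\cap\{M(\hat w)\le32n^2\}$, this follows from (8), because the left side is at most $4M(\hat w)^2\Psi(f_{\hat w}^2)$. Elsewhere it follows from $\Psi\le T$. Apply Lemma 2 conditionally on the first sample. Then (10) and $b_T^2\le\mathcal E$ give (a).

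For (b), we may assume $T^2\le n$, since otherwise $\mathcal E\ge\lambda\ge1$. Apply Lemma 3 to $\mathcal F$ at level $T^2$, with $\epsilon^2=\rho(T^2)$. At this level each $f^2$ is itself a flow. Hence, with probability at least $1-4n^{-10}$,
$$\|f\|^2\le64U_nf^2+C\lambda\qquad(f\in\mathcal F).$$
On this event, $\|\hat w-v\|^2\le C\Gamma$ if $M(\hat w)\le32n^2$, and $\Gamma\ge1$ otherwise. Now (10) and $b_T^2\le\mathcal E$ give (b). ∎

### Proof of Theorem 2

Fix $M,g,T,\epsilon$ in the infimum, and let $\mathcal E$ now denote the expression in braces.

**A good candidate.** We first find a candidate $h_0=h_{M,T_0,k_0}$, determined by the first two samples and with non-random $T_0$, such that
$$\mathbb E\big[\|h_0-w\|^2+T_0\log(k_0n)/n\big]\le C\|w\|^2\mathcal E.\tag{11}$$
If $H(\mathcal G_M,\epsilon)>n$, then $\mathcal E\ge1$, and $h_{M,1,1}$ suffices.

Otherwise let $N=e^{H(\mathcal G_M,\epsilon)}\le e^n$, and apply Lemma 3 on the first sample to $\{h-[g]_T:h\in[\mathcal G_M]_T\}$. Among $[g]_T,g_1,\dots,g_N$, two share a bracket. On the event of that lemma, their $d$-distance is at most $C\mathcal E$. If the two are $g_i$ and $g_j$ with $i<j$, then
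$$r_N\le r_{j-1}\le2d(g_i,g_j)\le C\mathcal E.$$
So in either case, $d(g_k,[g]_T)\le C\mathcal E$ for some $k\le N$. Lemmas 3 and 1(a) then give
$$\Psi((g_k-v)^2)\le C\mathcal E+2\|[g]_T-v\|^2\le C\mathcal E.$$
Let $k_0$ be the first such $k$ on this event. Outside it, take $k_0=1$ and use $\Psi\le T$. Lemma 2 yields (11) with $T_0=T$.

Since $h_0\le T_0$, (11) also gives $b_{T_0}^2\le C\|w\|^2\mathcal E$.

**Comparison of levels.** For $T<T'$ in $\mathcal T$, put $\Delta=v_{T'}-v_T$ and $q=v_{T'}^2-v_T^2$. Then
$$0\le\Delta\le\min\{T',(w-T)_+\},\qquad0\le q\le2\Delta v_{T'}.$$
From $w\le T+(w-T)_+$ we get $Q(\Delta^2w)\le2T'b_T^2$. By the Cauchy–Schwarz inequality, $(\int q\,d\nu)^2\le4T'\int\Delta^2d\nu$, and likewise for columns. Moreover, $Qq^2\le4T'^2b_T^2$. The variance formula for U-statistics gives
$$\operatorname{Var}(W_{T'}-W_T)\le C\Big(\frac{T'}n+\frac{T'^2}{n^2}\Big)b_T^2\le C\frac{T'}nb_T^2.$$

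Compute the $W_T$ on the third sample, and let $D_T$ be $W_T-W_{T_0}$ minus its mean. The inequality $(|x|-t)_+\le x^2/(4t)$ gives
$$\mathbb E(|D_T|-b_T^2/4)_+\le CT_0/n\qquad(T<T_0),$$
$$\mathbb E(|D_T|-T\log n/n)_+\le Cb_{T_0}^2/\log n\qquad(T>T_0).$$
If $b_T=0$ in the first line, then $D_T=0$ almost surely. Summing over the $O(\log n)$ levels and using (5) and (11), we find
$$\mathbb EW_{\hat T}\ge\mathbb E\big[\tfrac14b_{\hat T}^2-\hat T\log n/n\big]-\tfrac12\|w\|^2-C\|w\|^2\mathcal E.\tag{12}$$

**Selection.** Condition on the first two samples. Apply Lemma 6 with $A=0$ to each of the at most $n^3$ classes
$$\{h_{M,T,k}-v_T:k\le e^a\},\qquad M\le n,\quad T\in\mathcal T,\quad a=1,\dots,n.$$
All the conclusions hold on an event $\Omega$ of probability at least $1-Cn^{-7}$. For a candidate $h=h_{M,T,k}$, take $a=\max\{1,\lceil\log k\rceil\}$, so that $\rho_*\le2T\log(kn)/n$. If $K$ is a sufficiently large universal constant, (4) and (8) give
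$$\hat J(h)+K\frac{T\log(kn)}n\ge W_T+\frac{\Psi((h-v_T)^2)}{512}+\frac{2T\log n}n-Cn^2\mathbf 1_{\Omega^c}.$$
Here $\Psi$ is taken at the level of the candidate. The last term covers $\Omega^c$ because $\hat J(h)\ge-T$, $W_T\le T^2$ and $\Psi\le T$.

Apply this to $\hat h$, whose penalized criterion is at most that of $h_0$. Taking expectations and using (5), (11) and (12), we obtain
$$\mathbb E\big[\Psi((\hat h-v_{\hat T})^2)+b_{\hat T}^2+\hat T\log n/n\big]\le C\|w\|^2\mathcal E.$$
Lemma 2, applied with the fourth sample, completes the proof. ∎

### Proof of Theorem 3

**Construction.** For $s\ge1$, put
$$\epsilon_s=2^{-s},\qquad T_s=\lceil4\epsilon_s^{-\kappa}\rceil,\qquad D_s=2\lceil\epsilon_s^{-\gamma}\rceil.$$
Choose mutually disjoint intervals $I_s,I_s'\subset[0,1]$ of lengths $\epsilon_s^2/T_s$ and $\epsilon_s^2/T_s^2$. Divide each into $D_s$ equal *cells*. Divide each cell of $I_s$, and also the $y$-interval $[0,1]$, into $T_s$ equal pieces indexed modulo $T_s$.

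For $\sigma\in\{0,1\}^{D_s}$, let $w_{s,\sigma}(x,y)=1$ when $x\notin I_s$. When $x$ lies in piece $i$ of cell $j$ of $I_s$, let it equal $T_s$ for $y$ in piece $i+\sigma_j$, and zero for other $y$. This density has uniform marginals, so it is its own ratio. Its $L_p$ norm is at most $1+(\epsilon_s^2T_s^{p-2})^{1/p}\le6$ for finite $p$, and is 4 for $p=\infty$.

For a union $S$ of $D_s/2$ cells of $I_s'$, define also
$$g_{s,S}(x,y)=w_{s,\mathbf 0}(x,y)+(T_s-1)\mathbf 1_S(x).$$

Every function of either type at scale $s$ differs from 1 by at most
$$e_s=(1+w_{s,\mathbf 0}+w_{s,\mathbf 1})\mathbf 1_{I_s}(x)+T_s\mathbf 1_{I_s'}(x),\qquad\text{and}\quad\|e_s\|\le4\epsilon_s.$$
Thus all scales above $s$ lie in the single bracket $1\pm\sum_{t>s}e_t$, of size at most $8\epsilon_s$. This holds for $s=0$ too, with $\epsilon_0=1$. The scales up to $s$ contain at most $2s2^{D_s}$ functions. The whole collection therefore has entropy at most $A(\gamma)\epsilon^{-\gamma}$ for all $\epsilon>0$. Every subcollection satisfies (A1), whatever its penalty.

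**Part (a).** Use all the $w_{s,\sigma}$, with $R=1$. Let $s$ be the least index with $n\epsilon_s^{2+\gamma+\kappa}\le1$, so that $\epsilon_s\ge\frac12n^{-1/(2+\gamma+\kappa)}$. Following Assouad's method [13], draw $\sigma$ uniformly.

A cell of $I_s$ has length at most $1/(8n)$. With probability at least $7/8$, cell $j$ contains no $X_i$, and then $\sigma_j$ remains uniform given the data. On the strip above this cell, the two possible ratios have squared distance $2\epsilon_s^2/D_s$. The conditional expected squared error of any estimator on the strip is then at least $\epsilon_s^2/(2D_s)$. Summing over cells gives Bayes risk at least $7\epsilon_s^2/16$.

**Part (b).** Use the $w_{s,\mathbf 0}$ with $R=2$ and the $g_{s,S}$ with $R=1$. Let $s$ be the least index with $n\epsilon_s^{2+\gamma+2\kappa}\le1$, so that $\epsilon_s\ge\frac12n^{-1/(2+\gamma+2\kappa)}$. Let the true ratio be $w=w_{s,\mathbf 0}$.

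The expected number of $X_i$ in $I_s'$ is at most $D_s/32$. By Markov's inequality, with probability at least $15/16$ some union $S$ of $D_s/2$ cells contains no $X_i$. Then $[g_{s,S}]_T$ and $[w]_T$ have the same value of $\hat J$, and the former has a penalty term smaller by $3\lambda$. So the member $w$ is not selected, for any $T$ or $\lambda$.

The set $\{w=T_s\}$ has area $\epsilon_s^2/T_s^2$. If $T\le T_s/2$, or if the selected function has another scale, the fit is at most $T_s/2$ on this set. Its squared error is then at least $\epsilon_s^2/4$. In the remaining case, the fit is some $[g_{s,S'}]_T$ with $T>T_s/2$, and its squared error is at least
$$(T_s/2-1)^2|I_s'|/2\ge\epsilon_s^2/32.$$

**Part (c).** Take $s$ as in (b), and let $P$ be uniform on $[0,1]$. Let $w_\sigma$ equal $T_s$ on one half of cell $j$ of $I_s$ and $2T_s$ on the other, in the order specified by $\sigma_j$. Outside $I_s$, let it equal the constant in $(0,1]$ that makes $dQ_\sigma=dx/w_\sigma$ a probability measure. This constant does not depend on $\sigma$. Use the model $\{w_\sigma\}$ with $R=1$.

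For finite $p$, we have $Q_\sigma w_\sigma^p\le1+|I_s|(2T_s)^{p-1}\le10^p$. For $p=\infty$, we have $w_\sigma\le8$. Under every $Q_\sigma$, one bracket of size at most $\epsilon_s$ covers the model. At smaller $\epsilon$, the entropy is at most $D_s\log2\le4\epsilon^{-\gamma}$. Hence (A1) and (A3) hold.

Draw $\sigma$ uniformly. The sample from $P$ carries no information about it. Each cell has $Q_\sigma$-mass at most $1/(32n)$, and this mass does not depend on $\sigma$. Thus $\sigma_j$ remains uniform given the data with probability at least $31/32$. Since $dQ_\sigma\ge dx/(2T_s)$, the conditional expected error on that cell is then at least
$$\frac1{2T_s}\cdot\frac{T_s^2}4\cdot\frac{|I_s|}{D_s}=\frac{\epsilon_s^2}{8D_s}.$$
Summing over cells proves (c). ∎

### Relation to existing methods

#### Least squares for paired samples

The criterion $\hat J$ and condition (A1) come from [1]. Wang et al. [5] prove an oracle inequality for the off-diagonal version of this criterion over bounded star-shaped classes with supremum-norm entropy. Theorem 1 uses the weaker bracketing condition, and Theorem 3 shows that the power of $T$ in each of its parts leads to the sharp rate. Della Vecchia, Filipović and Schneider [14] analyze related kernel estimators under source conditions. The peeling and penalty arguments used here are standard [15].

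#### Two samples and known reference measures

Xu, Yu and Huang [6] treat locally Hölder ratios with sub-exponential tails. Liu, Fan, Shi and Guo [7] combine clipping with a moment condition and a kernel source condition. Holzmann and Meister [16] obtain optimal rates for bounded Hölder ratios. These are two-sample results under different structural assumptions. Birgé [8] treats $L_2$ density estimation with a known reference measure, including unbounded densities, and proves that linear dependence on the height is unavoidable. Theorem 3(a) adapts this kind of lower bound to uniform marginals and a moment constraint.

#### Trimming, flows and nets

Deleting vertices of large degree is a familiar regularization of sparse random graphs [17]. Kasiviswanathan, Nissim, Raskhodnikova and Smith [10] use maximum flows with vertex capacities to limit the influence of a single vertex, and $\Psi_n$ is a weighted version of their construction. Nets built on a separate sample are used for large classes in regression [18] and in conditional density estimation [19]. The greedy ordering in Step 1 is farthest-point traversal [20]. Lemma 5 combines the classical devices of rejection sampling, Poissonization and Hoeffding's averaging over permutations.

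## References

1. Suzuki T, Sugiyama M, Kanamori T, Sese J: **Mutual information estimation reveals global associations between stimuli and biological processes.** *BMC Bioinformatics* 2009, 10(Suppl 1):S52.
2. Nguyen X, Wainwright MJ, Jordan MI: **Estimating divergence functionals and the likelihood ratio by convex risk minimization.** *IEEE Transactions on Information Theory* 2010, 56:5847–5861.
3. Kanamori T, Suzuki T, Sugiyama M: **Statistical analysis of kernel-based least-squares density-ratio estimation.** *Machine Learning* 2012, 86:335–367.
4. Suzuki T, Sugiyama M: **Sufficient dimension reduction via squared-loss mutual information estimation.** *Neural Computation* 2013, 25:725–758.
5. Wang Z, Luo Y, Li Y, Zhu J, Schölkopf B: **Spectral representation learning for conditional moment models.** arXiv:2210.16525.
6. Xu S, Yu Z, Huang J: **Estimating unbounded density ratios: applications in error control under covariate shift.** arXiv:2504.01031.
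7. Liu RR, Fan J, Shi L, Guo ZC: **Unbounded density ratio estimation and its application to covariate shift adaptation.** arXiv:2603.29725.
8. Birgé L: **Model selection for density estimation with $L_2$-loss.** arXiv:0808.1416.
9. Birgé L, Massart P: **Rates of convergence for minimum contrast estimators.** *Probability Theory and Related Fields* 1993, 97:113–150.
10. Kasiviswanathan SP, Nissim K, Raskhodnikova S, Smith A: **Analyzing graphs with node differential privacy.** *Theory of Cryptography Conference* 2013.
11. McDiarmid C, Reed B: **Concentration for self-bounding functions and an inequality of Talagrand.** *Random Structures and Algorithms* 2006, 29:549–557.
12. Massart P: *Concentration Inequalities and Model Selection.* Lecture Notes in Mathematics 1896. Springer; 2007.
13. Assouad P: **Deux remarques sur l'estimation.** *Comptes Rendus de l'Académie des Sciences, Série I* 1983, 296:1021–1024.
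14. Della Vecchia A, Filipović D, Schneider P: **Kernel density machines.** arXiv:2504.21419.
15. van de Geer S: *Empirical Processes in M-Estimation.* Cambridge University Press; 2000.
16. Holzmann H, Meister A: **Local polynomial density ratio estimation.** arXiv:2609.38412.
17. Feige U, Ofek E: **Spectral techniques applied to sparse random graphs.** *Random Structures and Algorithms* 2005, 27:251–275.
18. Rakhlin A, Sridharan K, Tsybakov AB: **Empirical entropy, minimax regret and minimax risk.** *Bernoulli* 2017, 23:789–824.
19. Bilodeau B, Foster DJ, Roy DM: **Minimax rates for conditional density estimation via empirical entropy.** arXiv:2109.10461.
20. Gonzalez TF: **Clustering to minimize the maximum intercluster distance.** *Theoretical Computer Science* 1985, 38:293–306.
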